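# Decentralized Personalized Federated Learning: Sampling at the Communication Cost of Optimization for All Personalization Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized personalized federated learning, every device has its own loss and its own model, and a penalty built from the gossip matrix ties neighboring models together. The communication cost of minimizing this objective is well understood. We study the harder task of sampling from the corresponding posterior. For every network and every penalty weight, we show that the same number of rounds suffices, up to logarithmic factors. In particular, $n$ devices can sample from $\exp(-\sum_i f_i)$ on $\mathbb R^d$, with condition number $\kappa$ and total variation error $\varepsilon$, by summing $\sqrt\kappa\,\mathrm{polylog}(d\kappa/\varepsilon)$ vectors of length $d$. The main tool simulates the Langevin diffusion of a sum from $\widetilde O(d)$ random linear measurements of the local gradients, however finely time is discretized. The algorithms use shared randomness and polynomially many local gradient evaluations.

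**Keywords:** Federated Learning, Decentralized Sampling, Communication Complexity, Lower and Upper Bounds, Accelerated Algorithms

## 1 Introduction

Models are often trained on data that stay on the devices that collected them. If device $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$, a single shared model is obtained from

$$\min_{z\in\mathbb R^d}\ \sum_{i=1}^n f_i(z).\tag{1}$$

When the devices hold dissimilar data, it is better to give each its own model $x_i$ and penalize disagreement [2]. For networks without a server, Sadiev et al. [1] studied the objective

$$F(\mathbf x)=f(\mathbf x)+\frac\lambda2\langle \mathbf x,W\mathbf x\rangle,\qquad f(\mathbf x)=\sum_{i=1}^n f_i(x_i),\qquad \mathbf x\in\mathbb R^{nd},\tag{2}$$

where $W$ is a gossip matrix. They determined the communication complexity of minimizing it by first-order methods, up to logarithms.

A minimizer does not tell a device how uncertain its model is. This matters most when local data are scarce, which is also when devices gain most from collaborating. If the $f_i$ are negative log-likelihoods and the penalty is a Gaussian prior, the uncertainty is described by the posterior

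$$\pi(\mathbf x)\propto e^{-F(\mathbf x)}.\tag{3}$$

Federated and decentralized posterior sampling has been studied extensively [3, 4, 5, 6]. We ask whether it needs more communication than minimization. The two extreme values of $\lambda$ show where the difficulty lies.

* For $\lambda=0$, the posterior is a product and no communication is needed.
* For $\lambda\to\infty$, all models coincide, and the target becomes $\exp(-\sum_i f_i(z))$. Langevin methods must then resolve a rough random path on a fine time grid. Aggregating one gradient per grid point makes the cost grow with the dimension.

### 1.1 Preliminaries

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Put $\kappa=L/\mu$. The devices start from $\mathbf x^0=(z^0,\dots,z^0)$ and know a bound $\Delta\ge f(\mathbf x^0)-\min f$. An *$\varepsilon$-sample*, for $\varepsilon\le1/2$, is a random vector whose law is within total variation distance $\varepsilon$ of the target. Device $i$ must output block $i$.

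We write $\mathsf{KL}$ for relative entropy, $\mathcal W$ for the quadratic Wasserstein distance, and $C$ for absolute constants. We use the following standard facts [20]. Let $\nu\propto e^{-\phi}$ on $\mathbb R^p$, with $\phi$ being $\alpha$-strongly convex. Then

$$|\mathbb E_\rho x-\mathbb E_\nu x|^2\le \mathcal W^2(\rho,\nu)\le \tfrac2\alpha\,\mathsf{KL}(\rho\|\nu),\tag{4}$$

$$\mathbb E_\nu\phi\le\min\phi+p.\tag{5}$$

Marginals of $\nu$ are log-concave (Prékopa), and $\nu*N(0,I)$ is $\frac{\alpha}{1+\alpha}$-strongly log-concave. The diffusion $dZ=-\nabla\phi(Z)dt+\sqrt2\,dB$ contracts $\mathsf{KL}(\cdot\|\nu)$ by the factor $e^{-2\alpha t}$.

We also use the *hybrid bound*. If the steps of a procedure are replaced by approximations, the total variation error of its output is at most the sum of the one-step errors, averaged over the inputs of the exact procedure.

### 1.2 Communication

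The network is a known connected graph with $n\ge2$ nodes and diameter $D$.

**Definition 1.** A gossip matrix $\hat W\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite, its kernel is spanned by $\mathbf 1$, and its off-diagonal entries vanish outside the edges.

We set

$$W=\hat W\otimes I_d,\qquad \Lambda=\lambda\lambda_{\max}(W),\qquad \chi=\lambda_{\max}(W)/\lambda^+_{\min}(W).$$

In one *round*, each device may send one vector in $\mathbb R^d$ to its neighbors. Multiplication by $W$ costs one round.

In a *summation of length $p$*, each device contributes a vector in $\mathbb R^p$ and all devices learn the sum. On a breadth-first tree this costs $2D\lceil p/d\rceil$ rounds. Moreover,

$$D\le 1+\tfrac12\sqrt\chi\log(2n).\tag{6}$$

Indeed, a Chebyshev polynomial of at most this degree equals $1$ at zero and has modulus below $1/n$ on the positive spectrum. Its value at $\hat W$ therefore has no zero entry.

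The devices share a source of randomness that is independent of the data. Output laws are averaged over this source. All our messages are iterates, Gaussian vectors, or linear measurements of gradients, so nothing is encoded in the digits of a real number.

## 2 Contributions

We prove that an $\varepsilon$-sample from (3) can be drawn in

$$\widetilde O\left(1+\min\left\{\sqrt{\frac{\lambda\lambda_{\max}(W)}{\mu}},\ \sqrt{\frac L\mu\chi}\right\}\right)\tag{7}$$

rounds. Here $\widetilde O$ hides a fixed power of $\log(2nd\kappa\chi(1+\Delta)/\varepsilon)$. This is the rate obtained in [1] for minimization.

* *One shared model.* The central result is a sampler for $\exp(-\sum_i f_i)$ that needs $\widetilde O(\sqrt\kappa)$ summations of length $d$ (Theorem 4). To our knowledge, a polylogarithmic dependence on $d/\varepsilon$ was not known even for two devices and $\kappa=2$. Table 1 lists the closest results. Parallel samplers based on Picard iteration [9] use few rounds, but each round involves polynomially many gradients.

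| Method | Summations of length $d$ | Conditions |
|---|---|---|
| Adaptive federated HMC [6] | $\widetilde O((d/\varepsilon^2)^{1/3})$ | Wasserstein error; dependence on $\kappa$ omitted |
| Proximal bouncy particle sampler [7] | $\widetilde O(\sqrt\kappa\,d^{1/4})$ | warm start |
| Query algorithm of [8] | subpolynomial in $d$ | well-conditioned target |
| **Theorem 4** | $\widetilde O(\sqrt\kappa)$ | no warm start |

*Table 1. Sampling one shared model. For [7, 8], each gradient query is counted as one summation.*

* *Diffusions from sketches.* We split the driving noise into layers of decreasing size and let each layer carry one Picard correction. Each layer is generated from $\widetilde O(d)$ linear measurements, which can be added across devices (Section 4.2). The principle that a noisy signal is cheaper to convey than the signal itself comes from channel simulation [10]. Compression with exactly Gaussian error has been used in federated learning [11]. The new ingredients are Lemma 1 and the layered simulation.

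* *All personalization modes.* For finite $\lambda$, Gibbs sampling with an auxiliary Gaussian variable [12, 13] needs about $\Lambda/\mu$ rounds, which is unbounded in $\lambda$. Theorem 6 gives (7) for every $\lambda$. As a tool it uses an accelerated outer chain. That chain follows overrelaxation [14] and the reflection and half-turn scheme of [7]; related dynamics appear in [15, 16]. Its analysis is a discrete counterpart of Lu's entropy argument [17]. We need a particular half-turn that can be simulated from sketches, so we give a full proof.

* *Lower bounds.* The first term in (7) is necessary for all algorithms. For the second term we prove only a reduction: a faster sampler would give a faster optimizer (Section 3).

## 3 Lower Bounds

In this section, algorithms may use arbitrary local computation, shared randomness, and messages of any size.

**Theorem 1.** Let $\lambda\ge\mu$, $L\ge\mu$ and $\varepsilon\le1/12$. There is a path graph, with $\hat W$ its Laplacian, on which any algorithm that returns an $\varepsilon$-sample for all instances with $\Delta\le\lambda/\mu$ needs

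$$\Omega\left(\sqrt{\frac{\lambda\lambda_{\max}(W)}\mu}\,\log\frac1\varepsilon\right)\quad\text{rounds}.$$

The proof is in Appendix A.

Sampling is also at least as hard as minimization, up to logarithms. Multiply all $f_i$ and $\lambda$ by $s=10nd/\varepsilon'$. This leaves $\kappa$, $\chi$ and $\Lambda/\mu$ unchanged and multiplies $\Delta$ by $s$. By (5) and Markov's inequality, a $0.1$-sample from $e^{-sF}$ satisfies $F-\min F\le\varepsilon'$ with probability at least $0.8$.

A polynomial improvement of (7) on all networks would therefore beat the optimization lower bound of [1]. That bound was proved for linear-span methods, so this is not an unconditional lower bound for the second term.

## 4 Algorithms

Section 4.1 describes an accelerated chain for a composite potential. Section 4.2 simulates its main step when the potential is spread over the network. Section 4.3 applies both to (3).

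### 4.1 Accelerated Meta-Sampler

Consider $\pi\propto e^{-H}$ on $\mathbb R^p$, where $H(x)=h(x)+\frac12\langle x,Ax\rangle$.

**Assumption 2.** The function $h$ has a Lipschitz gradient and is $\alpha$-strongly convex with $0<\alpha\le1$. The matrix $A$ satisfies $0\preceq A\preceq I/2$.

Put $M=I-A$, and define

$$\nu_c(x)\propto\exp\left(-h(x)-\tfrac12|x-c|^2\right).$$

If $X\sim\pi$ and $Y=X+N(0,M^{-1})$, then $X$ given $Y$ has law $\nu_{MY}$. We denote the law of $(X,Y)$ by $\Pi$.

Fix $\theta\in(0,1/4]$ and $\tau=1-\theta$. The random map $\mathtt{Bridge}_h(x,c)$ draws a Brownian bridge $B$ on $[0,1]$ from $0$ to $c-x$, solves

$$X_t=x+2B_t-2\int_0^t\nabla h(X_s)\,ds,\tag{8}$$

and returns $X_\tau$. For $h=0$ and $\theta\to0$ it is the reflection $x\mapsto2c-x$. Under Assumption 2 it preserves $\nu_c$ exactly.

> **Algorithm 1. One epoch of the meta-sampler**
>
> **Input:** $x$. Set $\theta=\sqrt\alpha/4$ and $N=2\lceil2/\sqrt\alpha\rceil$.
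>
> 1. Draw $J$ uniformly from $\{1,\dots,N\}$. Set $q_0=x$ and $q_1=x+N(0,M^{-1})$.
> 2. For $j=1,\dots,J-1$, set $q_{j+1}=\mathtt{Bridge}_h(q_{j-1},Mq_j)$ if $j$ is odd, and $q_{j+1}=2q_j-q_{j-1}$ if $j$ is even.
>
> **Output:** $q_J$ if $J$ is even, and a draw from $\nu_{Mq_J}$ if $J$ is odd.

**Theorem 2.** Under Assumption 2, if the input has law $\rho$ and the output has law $\rho^+$, then

$$\mathsf{KL}(\rho^+\|\pi)\le\tfrac{111}{112}\,\mathsf{KL}(\rho\|\pi).$$

The proof is in Appendix B. The dimension and the smoothness constant of $h$ do not appear.

### 4.2 Simulating the Diffusion from Sketches

Now let $h=\sum_i h_i$ on $\mathbb R^d$, where only device $i$ knows $h_i$. We first show that a Brownian motion with an unknown drift can be generated from a few linear measurements of that drift. Norms $\|\cdot\|$ of functions are in $L^2([0,1];\mathbb R^d)$.

For $a\in\mathbb R^m$ and a unit vector $u\in\mathbb R^m$, define

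$$q(a,u)=e^{\langle a,u\rangle}\,\mathbb E_w\cos\langle a,w\rangle,$$

where $w$ is a uniform unit vector orthogonal to $u$. If $|a|\le(m-3)/2$, let $Q_a$ have density $q(a,\cdot)$ with respect to the uniform law on the sphere. Otherwise let $Q_a$ be uniform. Since $q(a,u)$ depends on $u$ only through $\langle a,u\rangle$, drawing from $Q_a$ is a one-dimensional problem.

**Lemma 1.** Let $m\ge12$. Then $Q_a$ is a probability measure for every $a$. Let $\omega^1,\dots,\omega^m$ be independent Brownian motions in $\mathbb R^d$, and let $\|r\|^2\le m/64$. Put

$$a_l=\int_0^1\langle r,d\omega^l\rangle,\qquad u\sim Q_a,\qquad \omega=\sum_{l=1}^m u_l\,\omega^l.$$

Then the law of $\omega$ is within total variation $e^{-m}$ of that of Brownian motion with drift $r$.

*Proof.* For a uniform orthonormal pair $(u,w)$, the vector $u+iw$ has the same law as $e^{i\varphi}(u+iw)$. Averaging over $\varphi$ gives

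$$\int q(a,u)\,du=\operatorname{Re}\,\mathbb E\,e^{\langle a,u\rangle+i\langle a,w\rangle}=1.$$

Let $a_\perp=a-\langle a,u\rangle u$, $s=|a_\perp|$ and $k=(m-3)/2$. Then

$$\mathbb E_w\cos\langle a,w\rangle=\Gamma(k+1)(2/s)^kJ_k(s).$$

The Bessel function $J_k$ is positive on $(0,k]$ [25, §15.3]. Thus $q(a,\cdot)$ is a probability density when $|a|\le k$.

Fix $u$, and write $\omega_u=\sum_l u_l\omega^l$. This is a Brownian motion, and $\langle a,u\rangle=\int\langle r,d\omega_u\rangle$. The vector $a_\perp$ is independent of $\omega_u$ and has law $N(0,\|r\|^2I)$ on $u^\perp$. Hence, for every path functional $0\le\Phi\le1$,

$$\mathbb E\big[\Phi(\omega_u)q(a,u)\big]=\mathbb E\Big[\Phi(\omega_u)\,e^{\int\langle r,d\omega_u\rangle-\|r\|^2/2}\Big].$$

By the Cameron–Martin formula, the right side is the expectation of $\Phi$ for Brownian motion with drift $r$.

After integrating over $u$, the only error comes from the event $|a|>k$, on which $q$ is replaced by $1$. We have $|a|^2\sim\|r\|^2\chi^2_m$ and $k\ge3m/8$. So this event has probability

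$$p_0\le\mathbb P(\chi_m^2>9m)\le(9e^{-8})^{m/2}.$$

Since $|q|\le e^{\langle a,u\rangle}$, Cauchy–Schwarz bounds the error by $p_0+\sqrt{p_0}\,e^{\|r\|^2}\le e^{-m}$. ∎

Lemma 1 needs the drift in advance, whereas the drift in (8) depends on the path being generated. We resolve this by adding the noise in $K$ layers, of sizes

$$\sigma_k\propto2^{-k},\qquad \sum_{k=1}^K\sigma_k^2=1.$$

Each layer corrects the drift for the change caused by the previous layer. The correction is of the same order as the layer that carries it, so every layer has the same communication cost.

Fix a grid on $[0,1]$ of mesh at most $\eta$ that contains $\tau$. Let $[t]$ be the last grid point not exceeding $t$.

> **Algorithm 2. Sketched bridge**
>
> **Input:** $x$ and $c$, known to all devices. Set $X_t^0=x+2t(c-x)$ and $g_i^{-1}=0$.
>
> For $k=1,\dots,K$:
>
> 1. Draw fresh shared Brownian motions $\omega^1,\dots,\omega^m$.
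> 2. Device $i$ computes $g_i^{k-1}(t)=\nabla h_i(X^{k-1}_{[t]})$ and $r_i^k=(g_i^{k-2}-g_i^{k-1})/\sigma_k$.
> 3. One summation of length $d+m$ gives $\bar r=\sum_i\int_0^1r_i^k\,dt$ and $a_l=\sum_i\int_0^1\langle r_i^k,d\omega^l\rangle$ for $l\le m$.
> 4. Using shared randomness, draw $u\sim Q_a$ and put $\omega=\sum_lu_l\omega^l$.
> 5. Set $X^k_t=X^{k-1}_t+2\sigma_k(\omega_t-t\omega_1+t\bar r)$.
>
> **Output:** $X^K_\tau$.

Only values on the grid are needed, so all integrals are finite sums.

**Theorem 3.** Let $\nabla h$ be $\frac18$-Lipschitz. Suppose that $b^2\ge d$, $|\nabla h(x)|\le b/4$ and $|c-x|\le b/4$. With $m=\lceil64b^2\rceil$, the total variation distance between the output of Algorithm 2 and $\mathtt{Bridge}_h(x,c)$ is at most

$$2Ke^{-b^2/2}+\frac{Cb}{\theta}\left(2^{-K}+\sqrt\eta\right).$$

The proof is in Appendix C and does not use convexity. The mesh $\eta$ affects local work but not communication.

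### 4.3 Convergence Analysis – Near-Optimal Algorithm

We use Algorithm 1 in two ways. For one shared model, we take $A=0$ and run the bridges jointly by Algorithm 2.

**Theorem 4.** Let Assumption 1 hold, and let the objective (1) at the starting point be within $\Delta$ of its minimum. Put $\ell=\log(2d\kappa(1+\Delta)/\varepsilon)$. An $\varepsilon$-sample from the density proportional to $\exp(-\sum_if_i(z))$ can be delivered to all devices using

$$O(\sqrt\kappa\,\ell^2+\ell^3)\quad\text{summations of length}\quad O(d\log(2\kappa)+\ell).$$

Each device evaluates $\mathrm{poly}(d,\kappa,\ell,1/\varepsilon)$ gradients.

For personalized models, we take $A$ proportional to $W$. Then $h$ is separable and the bridges need no communication.

**Theorem 5.** Let Assumption 1 hold, and let the starting point $\mathbf x$ be any vector with $F(\mathbf x)-\min f\le\Delta$. Put

$$\ell=\log\frac{2nd(1+\Delta)(L+\Lambda)}{\mu\varepsilon}.$$

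An $\varepsilon$-sample from (3) can be drawn in $O(\sqrt{\Lambda/\mu}\,\ell+\ell^2)$ rounds. The number of gradient evaluations is polynomial in $n$, $d$, $1+\Delta$, $(L+\Lambda)/\mu$ and $1/\varepsilon$.

Both proofs are in Appendix D. When $\gamma=\lambda\lambda_{\min}^+(W)$ is large, we alternate the two samplers.

> **Algorithm 3. Sampler for $\gamma\ge4L$**
>
> Start from $\mathbf x^0$ and repeat $S$ times:
>
> 1. Using Theorem 4, draw $z$ with density proportional to $\exp(-\sum_if_i(x_i+z))$. Add $z$ to every $x_i$.
> 2. Set $\mathbf y=\mathbf x+N(0,\frac4\gamma I)$. Using Theorem 5, draw a new $\mathbf x$ with density proportional to $\exp(-F(\cdot)-\frac\gamma8|\cdot-\mathbf y|^2)$.

**Theorem 6.** Let Assumption 1 hold. For every gossip matrix and every $\lambda\ge0$, an $\varepsilon$-sample from (3) can be drawn in the number of rounds given in (7). If $\lambda\lambda^+_{\min}(W)\ge4L$, then $\widetilde O(D\sqrt\kappa+\sqrt\chi)$ rounds suffice. The number of gradient evaluations is polynomial in $n$, $d$, $\kappa$, $\chi$, $1+\Delta$ and $1/\varepsilon$.

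*Proof.* Note that $\Lambda=\chi\gamma$.

**Case 1: $\gamma<4L$.** Here $\Lambda/\mu<4\kappa\chi$, so Theorem 5 gives (7).

**Case 2: $\gamma\ge4L$.** We first analyze Algorithm 3 with exact draws. Both steps preserve $\pi$.

Let $P$ be the orthogonal projection onto $(\ker W)^\perp$, and put $\zeta=P\mathbf x$. After Step 1 the state is $\zeta+\mathbf k$, where $\mathbf k\in\ker W$ has density

$$p_\zeta(\mathbf k)=e^{V(\zeta)-f(\zeta+\mathbf k)},\qquad V(\zeta)=-\log\int_{\ker W}e^{-f(\zeta+\mathbf k)}d\mathbf k.$$

The function $V$ is convex by Prékopa's theorem, and $\nabla V(\zeta)=P\,\mathbb E_{p_\zeta}\nabla f(\zeta+\mathbf k)$. Smoothness of $f$ and convexity of $V$ give

$$\mathsf{KL}(p_\zeta\|p_{\zeta'})=\mathbb E_{p_\zeta}[f(\zeta'+\mathbf k)-f(\zeta+\mathbf k)]-V(\zeta')+V(\zeta)\le\tfrac L2|\zeta-\zeta'|^2.$$

Given $\mathbf k$, the two laws of $\mathbf y$ have relative entropy $\frac\gamma8|\zeta-\zeta'|^2$. So the outputs of one iteration started from $\zeta$ and from $\zeta'$ have relative entropy at most $\frac\gamma4|\zeta-\zeta'|^2$.

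The law $P_\#\pi\propto\exp(-V(\zeta)-\frac\lambda2\langle\zeta,W\zeta\rangle)$ is $\gamma$-strongly log-concave. If one iteration maps $\rho$ to $\rho^+$, convexity of relative entropy and (4) yield

$$\mathsf{KL}(\rho^+\|\pi)\le\tfrac\gamma4\mathcal W^2(P_\#\rho,P_\#\pi)\le\tfrac12\mathsf{KL}(\rho\|\pi).$$

In the first iteration $\zeta=0$. By (5), the middle term is then at most

$$\tfrac\lambda4\mathbb E_\pi\langle\mathbf x,W\mathbf x\rangle\le\tfrac12(\mathbb E_\pi F-\min f)\le\tfrac12(\Delta+nd).$$

By Pinsker's inequality, $S=O(\log((\Delta+nd)/\varepsilon))$ exact iterations give an $\varepsilon/2$-sample.

It remains to account for the subroutines. Start them at $z=0$ and at the current $\mathbf x$, respectively. Their initial gaps are at most

$$F(\mathbf x)-\min f\qquad\text{and}\qquad F(\mathbf x)-\min f+\tfrac\gamma8|\mathbf x-\mathbf y|^2.$$

By (5), Step 1 increases $\mathbb EF$ by at most $d$, and Step 2 increases it by at most $3nd/2$. Every gap therefore has mean at most $\Delta+3ndS$.

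Run each subroutine with accuracy $\delta=\varepsilon/(8S)$ and gap parameter $(\Delta+3ndS)/\delta$. By Markov's inequality and the hybrid bound, the $2S$ calls add an error of at most $4S\delta=\varepsilon/2$.

Step 1 costs $\widetilde O(D\sqrt\kappa)$ rounds. In Step 2 the local functions are $\gamma/4$-strongly convex and $\gamma/2$-smooth, so this step costs $\widetilde O(\sqrt\chi)$ rounds. By (6), the total is $\widetilde O(\sqrt{\kappa\chi})$. This proves (7), because $\Lambda/\mu\ge4\kappa\chi$ in this case. ∎

**Remark.** On the complete graph with $\hat W=I-\frac1n\mathbf1\mathbf1^\top$, the bound becomes $\widetilde O(1+\sqrt{\min\{\lambda,L\}/\mu})$. This is the optimization rate for centralized personalized learning in [2].

## 5 Conclusion

For smooth strongly convex losses, a posterior sample can be drawn at the known communication cost of minimization, up to logarithms. This holds for every personalization weight, including the limit of one shared model.

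Several questions remain open. The local gradient count is polynomial but far from optimal, and the method has not been tested numerically. We have not minimized the logarithmic factors or the amount of shared randomness. A lower bound of order $\sqrt{\kappa\chi}$ for arbitrary protocols with short messages is also not proved here.

## A Proof of Theorem 1

Take a path with $n-1=\lfloor\sqrt{\lambda/\mu}\,\log\frac1{4\varepsilon}\rfloor\ge1$ edges. Its Laplacian has $\lambda_{\max}<4$. Let $z^0=0$, let $f_i(x)=\frac\mu2|x|^2$ for $i>1$, and consider the two instances

$$f_1(x)=\tfrac\mu2|x|^2\mp\sqrt{\mu+\lambda}\,x^{(1)}.$$

Both have initial gap $(\mu+\lambda)/(2\mu)\le\lambda/\mu$.

Put $G=(\mu I+\lambda\hat W)^{-1}$. Under the two posteriors, the first coordinate of $x_n$ has law $N(\pm\sqrt{\mu+\lambda}\,G_{n1},G_{nn})$. By symmetry, $G_{nn}=G_{11}\ge1/(\mu+\lambda)$.

Solving the three-term recurrence gives $G_{i1}\propto\cosh((n-i+\frac12)\vartheta)$, where $2\cosh\vartheta=2+\mu/\lambda$. Thus $\vartheta\le\sqrt{\mu/\lambda}$, and

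$$\frac{\sqrt{\mu+\lambda}\,G_{n1}}{\sqrt{G_{nn}}}\ge\frac{G_{n1}}{G_{11}}\ge e^{-(n-1)\vartheta}\ge4\varepsilon.$$

The two Gaussian laws are therefore at total variation distance at least $\mathbb P(|N(0,1)|\le4\varepsilon)>2\varepsilon$. After fewer than $n-1$ rounds, the output law of device $n$ does not depend on $f_1$. It cannot be within $\varepsilon$ of both laws. ∎

## B Proof of Theorem 2

The first lemma is a transport inequality. Its proof uses the forward and backward drifts familiar from Schrödinger bridges [18], and the contraction of the reverse heat flow [19].

**Lemma 2.** Let $\pi$ be strongly log-concave, and let $\Pi$ be the law of $(X,X+N(0,I))$ with $X\sim\pi$. Let $\Gamma$ be a law of $(X,Y)$ with the same $Y$-marginal as $\Pi$ and with $X$-marginal $\rho$. Then

$$\tfrac12\mathcal W^2(\rho,\pi)+\tfrac12\mathsf{KL}(\rho\|\pi)\le\mathsf{KL}(\Gamma\|\Pi).$$

*Proof.* Assume that $\mathcal K=\mathsf{KL}(\Gamma\|\Pi)$ is finite. Under each law, join $X$ to $Y$ by a Brownian bridge $(Z_t)$. Denote its marginals by $\rho_t$ under $\Gamma$ and by $\pi_t=\pi*N(0,tI)$ under $\Pi$. Define

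$$b_t=\frac{\mathbb E_\Gamma[X|Z_t]-\mathbb E_\Pi[X|Z_t]}{t},\qquad b_t^*=\frac{\mathbb E_\Gamma[Y|Z_t]-\mathbb E_\Pi[Y|Z_t]}{1-t}.$$

Write $\mathsf{KL}(\cdot|\cdot)$ for conditional relative entropy of $\Gamma$ with respect to $\Pi$, averaged under $\Gamma$. For $s<t$, the law of $Z_s$ given $(X,Z_t)$ is the same under both measures. The chain rule gives

$$\mathsf{KL}(X|Z_t)=\mathsf{KL}(Z_s|Z_t)+\mathsf{KL}(X|Z_s,Z_t).$$

The last term is at least $\mathsf{KL}(X|Z_s)$, by convexity and the Markov property under $\Pi$. Under $\Pi$, the law of $Z_s$ given $Z_t$ is $\frac1{t-s}$-strongly log-concave. The two conditional means of $Z_s$ differ by $(t-s)b_t$. By (4),

$$\mathsf{KL}(X|Z_t)-\mathsf{KL}(X|Z_s)\ge\tfrac{t-s}2\,\mathbb E_\Gamma|b_t|^2.$$

Thus $\mathsf{KL}(X|Z_t)$ is nondecreasing, its derivative is at least $\frac12\mathbb E_\Gamma|b_t|^2$ almost everywhere, and it equals $\mathcal K$ at $t=1$.

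The same argument applies to $\mathsf{KL}(Y|Z_t)$ with time reversed. This quantity equals $\mathcal K-\mathsf{KL}(\rho\|\pi)$ at $t=0$. Therefore

$$\frac12\int_0^1\mathbb E_\Gamma\left(|b_t|^2+|b_t^*|^2\right)dt\le2\mathcal K-\mathsf{KL}(\rho\|\pi).\tag{9}$$

Differentiating the representation $(1-t)X+tY+\sqrt{t(1-t)}\,\xi$, with $\xi$ standard Gaussian, shows that each family of marginals has velocity field

$$\tfrac12\,\mathbb E\left[\tfrac{Y-Z_t}{1-t}-\tfrac{X-Z_t}{t}\,\Big|\,Z_t\right].$$

For $\pi_t$ this field is $v_t=-\frac12\nabla\log\pi_t$. For $\rho_t$ it is $v_t+\frac12(b_t^*-b_t)$.

Fix $s>0$, and let $\Theta_t$ be the flow of $v$ backward from time $t$ to time $s$. The fields $v_t$ are Lipschitz and monotone, so $\Theta_t$ is $1$-Lipschitz. It maps $\pi_t$ to $\pi_s$.

Since $\rho_1=\pi_1$, the curve $(\Theta_t)_\#\rho_t$ joins $\rho_s$ to $\pi_s$. Its velocity at $\Theta_t(z)$ is $\frac12D\Theta_t(z)(b_t^*-b_t)(z)$. The Benamou–Brenier bound [21, Theorem 8.3.1] gives

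$$\mathcal W^2(\rho_s,\pi_s)\le\frac14\int_s^1\mathbb E_\Gamma|b^*_t-b_t|^2dt.$$

Apply (9) and let $s\to0$. ∎

Define $\psi(c)=-\log\int e^{-h(x)-|x-c|^2/2}dx$. This function is convex, and $\nabla\psi(c)=c-\mathbb E_{\nu_c}x$.

**Lemma 3.** The map $\mathtt{Bridge}_h(\cdot,c)$ preserves $\nu_c$. Moreover, suppose that the law of $X^-$ has relative entropy $\mathcal K$ with respect to $\nu_c$, and let $X^+=\mathtt{Bridge}_h(X^-,c)$. Then, for every vector $a$,

$$\mathbb E\langle2c-X^--X^+,a\rangle\le2\big(\psi(c+a)-\psi(c)\big)+12\mathcal K+\theta^2|a|^2.\tag{10}$$

*Proof.* **Invariance.** Consider the stationary reversible diffusion $dX=-2\nabla h(X)dt+2dB$ with $X_0\sim e^{-h}$, where $B$ is an unconditioned Brownian motion. Put $Y=X_0+B_1$.

Let $\mathbb P_c$ be the law of $(X_t)_{t\le\tau}$ given $Y=c$. It is the law of the solution of (8) started from $\nu_c$. We have

$$Y=\tfrac12(X_0+X_\tau)+\int_0^\tau\nabla h(X_t)dt+(B_1-B_\tau).$$

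The last term is independent of the path on $[0,\tau]$, and the other terms are unchanged by time reversal. So $\mathbb P_c$ is invariant under time reversal, which proves the first claim. Here and below, identities for conditional laws extend to every $c$ by continuity.

**The conditioned drift.** Fix $t$. Put $Z=B_1-B_t$ and $\tilde Z=X_0+B_t-X_t$, so that $Y=X_t+Z+\tilde Z$.

The vector $\tilde Z$ is the endpoint of the Brownian motion that drives the reversed path on $[0,t]$. Hence $X_t$, $Z\sim N(0,(1-t)I)$ and $\tilde Z\sim N(0,tI)$ are independent. It follows that

$$G_t:=\frac{Z}{1-t}-(Y-X_t)=\frac t{1-t}Z-\tilde Z$$

has law $N(0,\frac t{1-t}I)$ and is independent of $(X_t,Y)$.

Under $\mathbb P_c$ we have $Z=c-X_0-B_t$, so $G_t$ is a function of the path up to time $t$. Writing $h_c=h+\frac12|\cdot-c|^2$, the Brownian bridge equation gives

$$dX=-2\nabla h_c(X)dt+2G_t\,dt+2\,d\omega,$$

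where $\omega$ is a $\mathbb P_c$-Brownian motion.

**Fisher information.** Let $\mathbb Q$ be any path law with $\mathsf{KL}(\mathbb Q\|\mathbb P_c)=\mathcal K<\infty$. Denote its marginals by $\rho_t$, and set

$$s_t=\nabla\log(\rho_t/\nu_c),\qquad I_t=\mathbb E_{\rho_t}|s_t|^2.$$

By Girsanov's theorem under finite entropy [23], $\omega$ acquires an adapted drift $w_t$ under $\mathbb Q$, and

$$\mathcal K=\mathsf{KL}(\rho_0\|\nu_c)+\tfrac12\mathbb E_{\mathbb Q}\int_0^\tau|w_t|^2dt.$$

Thus $\partial_t\rho_t=2\operatorname{div}(\rho_t(s_t-b_t))$, where $b_t=\mathbb E_{\mathbb Q}[G_t+w_t|X_t]$. The drift is square integrable and the initial entropy is finite, so $I_t$ is integrable in time [22, Theorem 7.4.1]. The chain rule [21, §10.1.2] then gives

$$\tfrac d{dt}\mathsf{KL}(\rho_t\|\nu_c)=-2I_t+2\,\mathbb E\langle s_t,b_t\rangle\le-I_t+\mathbb E|b_t|^2.$$

By data processing and (4), $\mathbb E|\mathbb E_{\mathbb Q}[G_t|X_t]|^2\le2\mathcal K\frac t{1-t}$. Consequently,

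$$\int_0^{\tau/2}I_t\,dt\le\mathsf{KL}(\rho_0\|\nu_c)+2\,\mathbb E\int_0^\tau|w_t|^2dt+4\mathcal K\int_0^{1/2}\frac{t\,dt}{1-t}\le5\mathcal K.$$

Applying this also to the time reversal of $\mathbb Q$ gives $\int_0^\tau I_t\,dt\le10\mathcal K$.

**The mean gradient.** Let $T$ be the optimal transport map from $\rho_t$ to $\nu_{c+a}$. Strong displacement convexity of relative entropy [21, §10.1.1 and Theorem 10.4.9] gives

$$\mathsf{KL}(\nu_{c+a}\|\nu_c)\ge\mathbb E_{\rho_t}\left[\langle s_t,T(x)-x\rangle+\tfrac12|T(x)-x|^2\right].$$

Put $R=\langle a,\mathbb E_{\nu_{c+a}}x-c\rangle-\frac12|a|^2$. The left side equals $\psi(c+a)-\psi(c)+R$.

On the right side write $T(x)-x=a+e(x)$. Use $\langle s_t,e\rangle+\frac12|e|^2\ge-\frac12|s_t|^2$ and $\mathbb E_{\rho_t}s_t=\mathbb E_{\rho_t}[\nabla h+x-c]$. The right side is then at least $\mathbb E_{\rho_t}\langle\nabla h,a\rangle-\frac12I_t+R$. Therefore

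$$\mathbb E_{\rho_t}\langle\nabla h,a\rangle\le\psi(c+a)-\psi(c)+\tfrac12I_t.\tag{11}$$

**Conclusion.** Take $\mathbb Q$ to be the law of (8) started from $X^-$. Its relative entropy with respect to $\mathbb P_c$ is $\mathcal K$. By (8),

$$\mathbb E[2c-X^--X^+]=2\int_0^\tau\mathbb E\nabla h(X_t)\,dt+2\theta(c-\mathbb EX^-).$$

Pair both sides with $a$. By (11), the integral contributes at most $2\tau(\psi(c+a)-\psi(c))+10\mathcal K$. By (4) and convexity of $\psi$, the last term contributes at most

$$2\theta\langle\nabla\psi(c),a\rangle+2\theta\sqrt{2\mathcal K}\,|a|\le2\theta(\psi(c+a)-\psi(c))+2\mathcal K+\theta^2|a|^2.$$

Adding the two bounds proves (10). ∎

**Proof of Theorem 2.** Continue the sequence $q_j$ up to $j=N$, independently of $J$. Measure Wasserstein distances in the norm $|x|_M^2=\langle x,Mx\rangle$. Lemma 2 applies in this norm after a linear change of variables.

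Compare the law of $q_j$ with $\pi$ for even $j$, and with the $Y$-marginal of $\Pi$ for odd $j$. Let $e_j$ be the relative entropy, and let $d_j$ be half the squared Wasserstein distance. Assume that $E=e_0$ is finite, and put $k_j=E-e_j$.

Both updates preserve $\Pi$. Every consecutive pair, with its even member listed first, thus has relative entropy at most $E$ with respect to $\Pi$. By the chain rule, $k_j\ge0$ bounds the conditional relative entropy of either neighbor of $q_j$ given $q_j$. By (4),

$$d_0\le E/\alpha,\qquad d_j\le2E/\alpha.$$

Adding the same noise to two optimally coupled points shows that $d_1\le d_0$.

*Even $j\ge2$.* Here $q_{j\pm1}=q_j\pm v$ for some vector $v$. Couple $q_j$ optimally with $q'\sim\pi$. By (4), applied conditionally on $q_j$, we can couple $v$ with a vector $v'\sim N(0,M^{-1})$ that is independent of $(q_j,q')$, so that $\mathbb E|v-v'|_M^2\le2k_j$.

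Compare $q_{j\pm1}$ with $q'\pm v'$. The parallelogram identity gives

$$d_{j+1}-2d_j+d_{j-1}\le2k_j.\tag{12}$$

*Odd $j$.* Write $Y=q_j$ and $X^\pm=q_{j\pm1}$. Couple $Y$ optimally with a stationary $Y'$ that is conditionally independent of $X^\pm$ given $Y$. Put $\delta=Y'-Y$. The conditional density of $\Pi$ is

$$\Pi(x|y)=\exp\left(U(y)-H(x)-\tfrac12|x-y|_M^2\right),\qquad U(y)=\psi(My)+\tfrac12\langle y,MAy\rangle.$$

Apply Lemma 2 to $(X^\pm,Y')$, then use convexity of relative entropy:

$$\begin{aligned}d_{j\pm1}+\tfrac12e_{j\pm1}&\le\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(X^\pm|Y)\,\|\,\Pi(\cdot|Y')\big)\\&\le k_j+d_j+\mathbb E\langle Y-X^\pm,M\delta\rangle-\mathbb E[U(Y')-U(Y)].\end{aligned}$$

Next apply (10) conditionally, with $c=MY$ and $a=M\delta$. We have $Y=c+AY$, $MA\succeq0$ and $|M\delta|\le|\delta|_M$. Hence

$$\mathbb E\langle2Y-X^--X^+,M\delta\rangle\le2\,\mathbb E[U(Y')-U(Y)]+12k_j+2\theta^2d_j.$$

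When these three inequalities are combined, the terms containing $U$ cancel. Since $2\theta^2d_j\le E/4$, we obtain

$$d_{j+1}-2d_j+d_{j-1}\le-\tfrac34E+\tfrac12(k_{j-1}+k_{j+1})+14k_j.\tag{13}$$

*Summation.* We have

$$d_N=d_0+N(d_1-d_0)+\sum_{j=1}^{N-1}(N-j)(d_{j+1}-2d_j+d_{j-1}).$$

The weights $N-j$ with $j$ odd sum to $N^2/4$. Using (12), (13) and $k_0=0$,

$$0\le d_N\le\frac E\alpha-\frac3{16}N^2E+14N\sum_{j=1}^Nk_j.$$

As $N^2\ge16/\alpha$, this gives $\frac1N\sum_jk_j\ge E/112$. By convexity and data processing, the output has relative entropy at most $\frac1N\sum_je_j\le\frac{111}{112}E$. ∎

## C Proof of Theorem 3

Stopping the bridge before time $1$ makes its law stable under small errors in the drift.

**Lemma 4.** Let $v=c-x$. Suppose that $B_0=0$ and $dB=\frac{v-B}{1-t}dt+d\omega$, where $\omega$ is a Brownian motion in some filtration. Let $g$ be adapted to that filtration, and define

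$$\hat X_t=x+2B_t-2\int_0^tg_s\,ds,\qquad e_t=\nabla h(\hat X_t)-g_t.$$

Then the total variation distance between $\hat X_\tau$ and $\mathtt{Bridge}_h(x,c)$ is at most $\theta^{-1}(\mathbb E\|e\|^2)^{1/2}$.

*Proof.* The process $\hat X$ solves (8) with $B$ replaced by $\hat B_t=B_t+\int_0^te_s\,ds$. The process $\hat B$ solves the bridge equation with $\omega$ given the extra adapted drift

$$e_t+\frac1{1-t}\int_0^te_s\,ds.$$

On $[0,\tau]$, this drift has $L^2$ norm at most $2\|e\|/\theta$. The relative entropy of a Brownian motion with adapted drift, with respect to Wiener measure, is at most half the expected squared norm of the drift [24]. Data processing and Pinsker's inequality complete the proof. ∎

**Proof of Theorem 3.** Put $g^k=\sum_ig_i^k$ and $r^k=\sum_ir_i^k$. Consider the ideal algorithm in which $\omega$ in Step 4 is exactly a Brownian motion with drift $r^k$, given the earlier layers. Its iterates satisfy

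$$X^k_t-X^{k-1}_t=2\sigma_k\Big(\beta^k_t+\int_0^tr_s^k\,ds\Big),\tag{14}$$

where $\beta^1,\dots,\beta^K$ are independent standard Brownian bridges.

*The sketches are long enough.* We have $\|g^0\|\le5b/16$ and $\sigma_1\ge\sqrt3/2$, so $\|r^1\|\le b$. Smoothness, (14) and $\sigma_k=2\sigma_{k+1}$ give

$$\|r^{k+1}\|\le\frac{\|X^k_{[\cdot]}-X^{k-1}_{[\cdot]}\|}{8\sigma_{k+1}}\le\tfrac12\left(\|\beta^k_{[\cdot]}\|+\|r^k\|\right).\tag{15}$$

The Gaussian vector $\beta^k_{[\cdot]}$ has mean squared norm at most $d/4$. Its covariance operator has norm at most $1/4$. By Gaussian concentration, its norm exceeds $b$ with probability at most $e^{-b^2/2}$.

Outside these $K$ events, (15) gives $\|r^k\|\le b$ for all $k\le K$. By Lemma 1 and the hybrid bound, Algorithm 2 differs from the ideal algorithm by at most

$$K(e^{-b^2/2}+e^{-m})\le2Ke^{-b^2/2}.$$

*The ideal algorithm is accurate.* Summing (14) gives

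$$X^K_t=x+2B_t-2\int_0^tg^{K-1}_s\,ds,\qquad B_t=t(c-x)+\sum_{k=1}^K\sigma_k\beta^k_t.$$

Since $\sum_k\sigma_k^2=1$, the process $B$ satisfies the bridge equation in the joint filtration of $\beta^1,\dots,\beta^K$. By induction in (14), every $X^k$ is adapted to this filtration. So Lemma 4 applies, with

$$|e_t|\le\tfrac18|X^K_t-X^K_{[t]}|+\tfrac18|X^K_{[t]}-X^{K-1}_{[t]}|.$$

Minkowski's inequality in (15) gives $\mathbb E\|r^k\|^2\le b^2$. Since $g^{K-1}=-\sum_k\sigma_kr^k$ and $\sigma_k\le2^{1-k}$, we also have $\mathbb E\|g^{K-1}\|^2\le4b^2$.

The first term in the bound for $e$ therefore has mean squared norm at most $C\eta b^2$. By (14), the second has mean squared norm at most $C4^{-K}b^2$. Lemma 4 now gives the remaining term in the theorem. ∎

## D Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Take $A=0$ and $h(x)=\sum_if_i(x/\sqrt{8nL})$. Then $h$ is $\frac18$-smooth and $\alpha=1/(8\kappa)$.

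*Initialization.* Accelerated gradient descent finds a point $z$ with $|\nabla h(z)|^2\le\alpha$ using $O(\sqrt\kappa\,\ell)$ summations. Start from $\rho_0=N(z,I)$. Smoothness and strong convexity give

$$h(z+w)\le h(z)+\sqrt\alpha\,|w|+\tfrac1{16}|w|^2,\qquad \int e^{-h}\le e^{-h(z)+1/2}\int e^{-\alpha|w|^2/2}dw.$$

Hence $\rho_0\le e^R\pi$, with $R=1+\frac d2\log(8\kappa)$. By Theorem 2, $O(\ell)$ epochs give an $\varepsilon/3$-sample. Each epoch contains $O(\sqrt\kappa)$ bridge calls.

*The final draw of an epoch.* When $J$ is odd, put $y=q_J$ and $h_y=h+\frac12|\cdot-y|^2$. Replace the draw from $\nu_y$ by the Langevin diffusion for $h_y$, started at $q_{J-1}$ and run for time $T$.

The average conditional relative entropy is at most $R$ initially, and at most $e^{-2T}R$ afterward. Some $T=O(\ell)$ therefore makes the total error of these replacements at most $\varepsilon/3$.

This diffusion is itself a sequence of bridge calls. The function $\tilde h(w)=h_y(w/4)$ is $\frac18$-smooth, and its quadratic term can be assigned to one device. If $\xi\sim N(0,I)$ is fresh, the bridge inside $\mathtt{Bridge}_{\tilde h}(w,w+\xi)$ is an ordinary Brownian motion. That call advances the diffusion of $w/4$ by time $\tau/8$.

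The resulting procedure makes $O(\sqrt\kappa\,\ell+\ell^2)$ bridge calls in total.

*The inputs are small.* Suppose first that this procedure starts from $\pi$. Consider a call with potential $\phi\in\{h,\tilde h\}$ and input $(x,c)$. Then $c-x\sim N(0,I)$ and $x\sim e^{-\phi}$, conditionally on $y$ when $\phi=\tilde h$. Smoothness gives

$$\mathbb E\,e^{-\langle\nabla\phi(x),a\rangle-|a|^2/2}\le\mathbb E\,e^{\phi(x)-\phi(x+a)}=1.$$

So both $V=\nabla\phi(x)$ and $V=c-x$ satisfy $\mathbb Ee^{\langle V,a\rangle}\le e^{|a|^2/2}$ for all $a$. Averaging over $a\sim N(0,I/2)$ gives $\mathbb Ee^{|V|^2/4}\le2^{d/2}$.

Starting from $\rho_0$ multiplies probabilities by at most $e^R$. The conditions of Theorem 3 thus fail at a given call with probability at most $2e^R2^{d/2}e^{-b^2/64}$.

*Parameters.* Choose $b^2=C(R+\ell)$, $K=\lceil C\ell\rceil$, and $\eta^{-1}$ a sufficiently large polynomial in $d$, $\kappa$, $\ell$ and $1/\varepsilon$. Replace every bridge call by Algorithm 2. By Theorem 3 and the hybrid bound, this adds an error of at most $\varepsilon/3$.

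Each call uses $K$ summations of length $O(R+\ell)$ and $O(K/\eta)$ gradients per device. This gives the stated totals. ∎

**Proof of Theorem 5.** Put $s^2=2(\Lambda+\mu)$, and take

$$h(\mathbf x)=f(\mathbf x/s),\qquad A=\lambda W/s^2,\qquad \alpha=\mu/s^2.$$

Assumption 2 holds, and $h$ is $\kappa$-smooth.

In the original variables, start from $N(\mathbf x,(L+\Lambda)^{-1}I)$. The quadratic upper and lower bounds on $F$ show that the initial relative entropy is at most

$$E_0=\Delta+\tfrac{nd}2\log\tfrac{L+\Lambda}\mu.$$

By Theorem 2, $O(\ell)$ epochs of length $O(1+\sqrt{\Lambda/\mu})$ give an $\varepsilon/2$-sample.

*Communication.* Each product $Mq_j$ costs one round. Since $h$ is separable, equation (8) and the law $\nu_c$ split across devices and cost no communication.

To generate $N(0,M^{-1})$, apply the degree-$k$ Taylor polynomial of $(I-A)^{-1/2}$ to a standard Gaussian vector. Its relative error on the spectrum is at most $2^{-k}$, so the total variation error is $O(\sqrt{nd}\,2^{-k})$. Thus $k=O(\ell)$ further rounds per epoch suffice. This proves the round bound.

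*Local work.* Replace (8) by its Euler scheme

$$\hat X_t=x+2B_t-2\int_0^t\nabla h(\hat X_{[t']})\,dt',$$

with mesh $\eta\le1/\kappa$. Gradient steps of length at most $2\eta$ are nonexpansive. Induction over the grid points gives

$$|\hat X_{[t]}-2B_{[t]}-x|\le2\sup_{t'}|\nabla h(x+2B_{t'})|.$$

It follows that $|\nabla h(\hat X_{[t]})|\le6\kappa^2(|\nabla h(x)|+\sup_{t'}|B_{t'}|)$. The error in Lemma 4 then satisfies

$$\mathbb E\|e\|^2\le C\kappa^6\eta\left(nd+|\nabla h(x)|^2+|c-x|^2\right).\tag{16}$$

In the exact chain, $c=My$ and the pair $(x,y)$ has relative entropy at most $E_0$ with respect to $\Pi$. Let $x^*$ minimize $H$. By (4) and (5), the vectors $x-x^*$ and $y-x$ have second moments $O((E_0+nd)/\alpha)$. Also,

$$c-x=M(y-x)-Ax,\qquad \nabla h(x^*)=-Ax^*,\qquad |Ax^*|^2\le\tfrac12\langle x^*,Ax^*\rangle\le\Delta.$$

The mean of the right side of (16) is therefore at most $\eta$ times a polynomial in the stated parameters. By Lemma 4 and the hybrid bound, an inverse-polynomial mesh suffices.

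Finally, each block of $\nu_c$ is $1$-strongly log-concave with a $(1+\kappa)$-smooth potential. Langevin Monte Carlo samples it to inverse-polynomial accuracy with polynomially many gradients [26]. Choosing these accuracies so that all approximation errors sum to at most $\varepsilon/2$ completes the proof. ∎
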